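# Best Possible Learning Rates of $l^p$-Norm Multiple Kernel Learning over All Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for $l^p$-norm multiple kernel learning (MKL) are usually proved for a given dictionary of kernels. We determine what the algorithm with least square loss can achieve with the best dictionary, of any size, and the best data-driven regularization. For $1<p<\infty$ the answer is governed by $\kappa=(p+1)/(p-1)$. In the white noise model, the largest advantage over a fixed kernel, at fixed accuracy, is a reduction of the sample size from $m^\kappa$ to $m$. For every compact solid orthosymmetric class, a variational formula gives the best risk up to logarithms. For Besov and Barron classes we find the exact exponents, which have a phase transition in $p$. For example, the minimax rate for functions of bounded variation is attained when $p<3$, and no dictionary attains it when $p>3$. For Besov classes of continuous functions, the rates are also established in random design regression.

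## 1. Introduction

### 1.1. Overview of the Problem

Regularized least squares with a fixed kernel and a fixed regularization parameter is linear in the responses. The limits of linear estimators are well understood. They miss the minimax rate for spatially inhomogeneous functions [1, 2], and they suffer from the curse of dimensionality on Barron's class [3].

Multiple kernel learning [4] fits the weights of a mixture $\sum_k\theta_kK_k$ to the data, so it is nonlinear. Its $l^p$-norm version [5] with $p>1$ gives nonsparse weights and often works better in practice than $p=1$. Its generalization error has been bounded by global Rademacher complexities [6], by localization [7, 8], and by empirical covering numbers in the paper of Lv and Zhu [9], which is our starting point.

Behind this work is the question of how much is gained by learning the kernel [10]. Lv and Zhu argue that a well-designed dictionary improves on a fixed kernel, and they ask about the behavior of the algorithm for $p$ near $1$. Bounds for a given dictionary cannot settle the size of the gain, since another dictionary might do better. Lower bounds for linear estimators do not apply, and minimax lower bounds do not depend on $p$.

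We prove lower bounds for the algorithm that hold for all dictionaries, and we match them with explicit dictionaries. Nothing is assumed about the number, ranks, spectra or correlations of the kernels.

### 1.2. Algorithm and Main Consequence

Let $X$ be a compact metric space with a Borel probability measure $\nu$, and let $H=L^2(\nu)$. We observe

$$Y=f+m^{-1/2}z,\tag{1.1}$$

where $z$ is isonormal on $H$. That is, $z(h)=\langle z,h\rangle$ is a centered Gaussian process whose covariance is the inner product of $H$. For fixed $\nu$, this is the white noise model with sample size $m$. If $\nu$ is the empirical measure of $m$ distinct points, it is exactly the regression model $y_i=f(x_i)+\xi_i$ with independent standard normal errors.

A *dictionary* is any finite family $K_1,\dots,K_M$ of Mercer kernels on $X$. For $1<p<\infty$ and $\lambda,\mu>0$, $l^p$-norm MKL returns the function $\hat f=\sum_k\sqrt{\theta_k}\,w_k$ that solves

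$$\min_{\theta\ge0,\;w_k\in\mathcal H_{K_k}}\ \|\hat f\|^2-2\langle Y,\hat f\rangle+\lambda\sum_{k=1}^M\|w_k\|_{K_k}^2+\mu\sum_{k=1}^M\theta_k^p.\tag{1.2}$$

In regression this is scheme (1.4) of [9]. Throughout, we put

$$\kappa=\frac{p+1}{p-1},\qquad q=\frac{2p}{p+1}=1+\frac1\kappa .$$

*Definition 1.1.* For $F\subset H$, the best risk of $l^p$-norm MKL is

$$\mathcal R_p(F,m)=\inf\ \sup_{f\in F}\mathbb E\|\hat f-f\|^2 .$$

The infimum is over all dictionaries and all measurable rules that choose $(\lambda,\mu)$ from $Y$. The dictionary may depend on $F$, $\nu$, $p$ and $m$, but not on $Y$.

Constants in $\lesssim$ and $\asymp$ may depend on $p$ and on the smoothness and dimension parameters. They never depend on $m$ or on the dictionary. We first state two special cases, with $\nu$ the uniform measure on a torus.

**Theorem 1.2.** *The following hold as $m\to\infty$.*

*(i) Let $F$ be the unit ball of $BV(\mathbb T)$. If $p<3$, then $\mathcal R_p(F,m)\asymp m^{-2/3}$. If $p\ge3$, then*

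$$m^{-(p+1)/(2p)}\lesssim\mathcal R_p(F,m)\lesssim m^{-(p+1)/(2p)}\log m .$$

*(ii) Let $d\ge3$, and let $F$ be the Barron class of real functions on $\mathbb T^d$ whose Fourier coefficients satisfy $\sum_{k\in\mathbb Z^d}(1+|k|)|f_k|\le1$. Then*

$$\mathcal R_p(F,m)\asymp\begin{cases}m^{-(d+2)/(2d+2)},&p<1+4/d,\\ m^{-2/(2+d/\kappa)},&p>1+4/d.\end{cases}$$

In each part the first rate is the minimax rate. The best linear rates are $m^{-1/2}$ and $m^{-2/(2+d)}$. So in high dimension, learning the kernel divides the dimension by $\kappa$, and no dictionary does more.

Theorem 1.2 follows from the general results of Section 4. The idea is that if the algorithm follows a strong signal in some direction, it must also follow the noise in that direction by a definite amount. Section 2 proves this as a deterministic inequality. Section 3 bounds the number of directions in which it can happen.

## 2. Key Error Analysis

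In Sections 2 and 3 we multiply (1.1) by $\sqrt m$ and write the data as $y=f+z$.

Let $A_k:\mathcal H_{K_k}\to H$ be the natural map. It is Hilbert–Schmidt, so $A_k^*z$ is a well-defined Gaussian vector. Rename $\sqrt{\theta_k}w_k$ as $w_k$ and minimize over $\theta_k$, as in [5, 11]. Then (1.2) becomes

$$\min_w\ \frac12\Big\|\sum_kA_kw_k\Big\|^2-\sum_k\langle A_k^*y,w_k\rangle+\frac{c^{-1/\kappa}}q\sum_k\|w_k\|^q,\tag{2.1}$$

where $c$ ranges over $(0,\infty)$ as $(\lambda,\mu)$ varies. The objective is strictly convex and coercive. Write $S_c(y)=\sum_kA_kw_k$ for the output, and set $S_0=0$. With $\phi(u)=\|u\|^{\kappa-1}u$, the optimality conditions give

$$S_c(y)=c\sum_kA_k\phi(u_k),\qquad u_k=A_k^*\big(y-S_c(y)\big).\tag{2.2}$$

The penalty $\lambda(\sum_k\|w_k\|^q)^{2/q}$, used in [7, 9], leads to (2.2) with a data-dependent $c$. It therefore defines the same quantity $\mathcal R_p$.

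Put $\delta(u,v)=\langle\phi(u)-\phi(v),u-v\rangle$. The first inequality below is the classical monotonicity estimate for $\phi$.

**Lemma 2.1.** *In any Hilbert space, $\delta(u,v)\ge\frac12\max\{\|u\|,\|v\|\}^{\kappa-1}\|u-v\|^2$. Moreover, for $\beta\ge1$,*

$$\beta\,|\langle\phi(u_1)-\phi(u_0),u_2-u_0\rangle|\le2\kappa\,\delta(u_0,u_1)+2\kappa3^{\kappa-1}\beta^{\kappa+1}\delta(u_0,u_2).\tag{2.3}$$

*Proof.* The first claim follows from the identity

$$2\delta(u,v)=(\|u\|^{\kappa-1}+\|v\|^{\kappa-1})\|u-v\|^2+(\|u\|^{\kappa-1}-\|v\|^{\kappa-1})(\|u\|^2-\|v\|^2).$$

Let $s_i=\max\{\|u_0\|,\|u_i\|\}$ and $d_i=\|u_i-u_0\|$. The derivative of $\phi$ at $u$ has norm $\kappa\|u\|^{\kappa-1}$. So the left side of (2.3) is at most $\kappa s_1^{\kappa-1}d_1\beta d_2$.

If $\beta d_2\le d_1$, this is at most $2\kappa\delta(u_0,u_1)$. Otherwise $s_1\le\|u_0\|+\beta d_2\le3\beta s_2$. The left side is then at most $\kappa(3\beta s_2)^{\kappa-1}\beta^2d_2^2$, which is bounded by the second term of (2.3). □

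**Proposition 2.2.** *Let $0<c_1\le c_0$ and $h_1,h_2\in H$. Define*

$$g_0=S_{c_0}(y),\qquad g_1=S_{c_1}(y+h_1),\qquad g_2=S_{c_0}(y+h_2),$$

*and put $G=g_1-(c_1/c_0)g_0$ and $b_i=h_i-(g_i-g_0)$. Then*

$$\langle G,b_1\rangle\ge0,\qquad\langle g_2-g_0,b_2\rangle\ge0,\tag{2.4}$$

*and, for every $\beta\ge1$,*

$$|\langle G,b_2\rangle|\le\frac{2\kappa}\beta\langle G,b_1\rangle+2\kappa3^{\kappa-1}\beta^{\kappa}\langle g_2-g_0,h_2\rangle.\tag{2.5}$$

*Proof.* Let $u_k^i$ be the vectors in (2.2) associated with $g_i$. Then $A_k^*b_i=u_k^i-u_k^0$ and $G=c_1\sum_kA_k(\phi(u_k^1)-\phi(u_k^0))$. Hence

$$\langle G,b_1\rangle=c_1\sum_k\delta(u_k^0,u_k^1),\qquad\langle g_2-g_0,b_2\rangle=c_0\sum_k\delta(u_k^0,u_k^2),$$

which proves (2.4). Likewise,

$$\langle G,b_2\rangle=c_1\sum_k\langle\phi(u_k^1)-\phi(u_k^0),u_k^2-u_k^0\rangle .$$

Apply (2.3) to each term. Then use $c_1\le c_0$ and $\langle g_2-g_0,b_2\rangle\le\langle g_2-g_0,h_2\rangle$. □

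The second inequality in (2.4) is the usual firm nonexpansiveness of a proximal map. It gives

$$\|g_2-g_0\|^2\le\langle g_2-g_0,h_2\rangle,\qquad\|g_2-g_0\|^2+\|b_2\|^2\le\|h_2\|^2.\tag{2.6}$$

For fixed data and $0<c<c'$, the first inequality in (2.4) with $h_1=0$ reads

$$(c'/c-1)\langle S_c,S_{c'}-S_c\rangle\ge\|S_{c'}-S_c\|^2 .$$

Therefore

$$\|S_{c'}-S_c\|^2\le\|S_{c'}\|^2-\|S_c\|^2,\qquad\|S_{c'}-S_c\|\le(c'/c-1)\|S_c\|.\tag{2.7}$$

We use (2.7) to replace data-driven parameters by deterministic ones.

*Definition 2.3.* Given a dictionary, $f\in H$ is *$r$-learnable* if $\mathbb E\|S_c(f+z)-f\|^2\le r^2$ for some deterministic $c>0$, which may depend on $f$.

**Proposition 2.4.** *There is an absolute constant $C$ such that, for every dictionary, every $f\in H$ is $r$-learnable with*

$$r=\mathbb E\inf_{c>0}\|S_c(f+z)-f\|+C\sqrt{\log(2+\|f\|)} .$$

*Proof.* We use Gaussian concentration [12]: if $|Z(z+h)-Z(z)|\le\|h\|$ for all $h\in H$, then $\operatorname{Var}Z\le1$ and $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2/2}$ for all real $s$. By (2.6), this applies to $\|S_c\|$, to $\|S_c-f\|$, and to infima of these over $c$. Here $S_c=S_c(f+z)$.

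Comparison with $w=0$ in (2.1) gives $\|S_c\|\le C'c\max_k\|A_k^*y\|^\kappa$, with $C'$ depending on $p$ and the dictionary. Together with (2.7), this shows that $v(c)=\mathbb E\|S_c\|^2$ is finite, continuous and nondecreasing on $[0,\infty)$. Put

$$e_*=\inf_{c>0}\mathbb E\|S_c-f\|\le\|f\|,\qquad J=\lceil(2\|f\|+1)^2\rceil .$$

For $0\le i\le J$, let $c_i$ be the first $c$ with $v(c)=i$, or $\infty$ if there is none. Put $c_{J+1}=\infty$. For each finite $c_i$, define

$$Z_i=\inf_{c_i\le c<c_{i+1}}\|S_c-f\| .$$

If $i<J$, then (2.7) and monotone convergence give $\mathbb E\sup_{c_i\le c<c_{i+1}}\|S_c-S_{c_i}\|^2\le1$. Hence $\mathbb EZ_i\ge e_*-1$.

If $c_J<\infty$, then $Z_J\ge\|S_{c_J}\|-\|f\|$, because $\|S_c\|$ is nondecreasing. Hence $\mathbb EZ_J\ge\sqrt J-1-\|f\|\ge e_*$.

Concentration now gives $\mathbb E\min_iZ_i\ge e_*-1-\sqrt{2\log(J+1)}$. The claim follows, since $(\mathbb E\|S_c-f\|^2)^{1/2}\le\mathbb E\|S_c-f\|+1$. □

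## 3. Estimation on the Response to Noise

Fix a dictionary and a finite family of $r$-learnable targets of norm at most $B$, where $B\ge r$. Choose a parameter for each target as in Definition 2.3. Let $f_0$ be a target whose parameter $c_0$ is the largest, and let $g_0=S_{c_0}(f_0+z)$. For a unit vector $e$, define

$$\eta(e)=\mathbb E\big[z(e)\langle g_0,e\rangle\big],\qquad\Xi(e)=\mathbb E\big[\operatorname{sign}(z(e))\,g_0\big]\in H .$$

In both formulas $g_0$ can be replaced by $g_0-f_0$. So for any orthonormal family $(e_j)$, the Cauchy–Schwarz and Bessel inequalities give, respectively,

$$\sum_j\eta(e_j)^2\le r^2,\qquad\sum_j\|\Xi(e_j)\|^2\le r^2.\tag{3.1}$$

We now resample part of the noise, as in the Efron–Stein method. Let $(e_j)_{j\in I}$ be a finite orthonormal family, let $z'$ be an independent copy of $z$, and put

$$h=\sum_{j\in I}\big(z'(e_j)-z(e_j)\big)e_j .$$

Then $z+h$ is again isonormal. Let $f_1$ be one of the targets, with parameter $c_1$. The choice of $f_1$ may depend on $z'$, but not on $z$. We use the notation of Proposition 2.2 with $y=f_0+z$, $h_1=f_1-f_0$ and $h_2=h$. We also put $\bar G=f_1-(c_1/c_0)f_0$.

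**Lemma 3.1.** *We have $\eta(e)\ge0$ for every unit vector $e$, and*

$$\mathbb E\|G-\bar G\|^2\le4r^2,\qquad\mathbb E\|G\|^2\le16B^2,\qquad\mathbb E\|g_2-g_0\|^2\le2\sum_{j\in I}\eta(e_j).\tag{3.2}$$

*For every $\beta\ge1$,*

$$\mathbb E|\langle G,b_2\rangle|\le\frac{16\kappa Br}\beta+4\kappa3^{\kappa-1}\beta^\kappa\sum_{j\in I}\eta(e_j).\tag{3.3}$$

*Proof.* Since $f_1$ is independent of $z$, we have $\mathbb E\|g_i-f_i\|^2\le r^2$ for $i=0,1$. This gives the first two bounds in (3.2). As $b_1=(g_0-f_0)-(g_1-f_1)$, it also gives $\mathbb E\langle G,b_1\rangle\le8Br$.

Next, $\mathbb E\langle g_0,h\rangle=-\sum_I\eta(e_j)$. Exchanging $z(e_j)$ and $z'(e_j)$ for all $j\in I$ exchanges $g_0$ and $g_2$ and changes the sign of $h$. Thus

$$\mathbb E\langle g_2-g_0,h\rangle=2\sum_{j\in I}\eta(e_j).$$

By (2.6), this proves the last bound in (3.2). Taking a single vector gives $\eta\ge0$. Taking expectations in (2.5) proves (3.3). □

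The first consequence requires no structure of the targets.

**Proposition 3.2.** *Let $B\ge1$. For any finite family of $r$-learnable targets of norm at most $B$, there is a subspace $V$ with $\dim V\le3B^{2\kappa}$ such that $\operatorname{dist}(f,V)\lesssim r$ for every target $f$.*

*Proof.* If $r>B$, take $V=\{0\}$. Otherwise, choose a maximal orthonormal family of vectors $e$ satisfying

$$\eta(e)^2+\|\Xi(e)\|^2>r^2B^{-2\kappa}.$$

By (3.1) it has at most $2B^{2\kappa}$ members. Let $V$ be the span of these vectors and $f_0$.

Fix a target $f_1$ and a unit vector $e\perp V$. By maximality, $\eta(e)$ and $\|\Xi(e)\|$ are at most $rB^{-\kappa}$. Resample the noise in direction $e$, and let $\sigma=\operatorname{sign}z'(e)$. Then $\mathbb E[\sigma g_2]=\Xi(e)$ and $\mathbb E[\sigma g_0]=0$. Therefore

$$\mathbb E[\sigma\langle G,b_2\rangle]=\mathbb E|z'(e)|\,\langle f_1,e\rangle-\langle\bar G,\Xi(e)\rangle+\mathbb E[\sigma\langle G-\bar G,b_2\rangle].$$

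The second term on the right is at most $2r$ in absolute value. The third is at most $2\sqrt2\,r$, by (3.2) and $\|b_2\|\le\|h\|$. The left side is $O(r)$, by (3.3) with $\beta=B$. Hence $|\langle f_1,e\rangle|\lesssim r$. □

For sparse targets we need a sharper estimate.

**Proposition 3.3.** *Let $e_1,\dots,e_n$ be orthonormal, and let $\mathcal I$ be a family of $N$-element subsets of $\{1,\dots,n\}$. Let $t_j\in[t,2t]$ and $\sqrt N\le r\le t\sqrt N/12$. Suppose that $\sum_{j\in I}\sigma_jt_je_j$ is $r$-learnable for every $I\in\mathcal I$ and all signs $\sigma_j$. Then there are $\eta_j\ge0$ with $\sum_j\eta_j^2\le4r^2$ such that*

$$\frac1N\sum_{j\in I}\eta_j\ge\min\Big\{\frac1{3600},\ (768\kappa)^{-\kappa-1}\,t\Big(\frac{\sqrt N}r\Big)^\kappa\Big\}\qquad\text{for all }I\in\mathcal I.\tag{3.4}$$

*Proof.* Apply the preceding construction to these targets, with $B=2t\sqrt N$. Let $I_0$ be the support of $f_0$, and set $\eta_j=\eta(e_j)+\mathbf 1_{I_0}(j)$. By (3.1) and $N\le r^2$, we have $\sum_j\eta_j^2\le4r^2$.

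Fix $I\in\mathcal I$, and let $\bar\eta$ be the left side of (3.4). Resample the noise on $I$ and take

$$f_1=\sum_{j\in I}\operatorname{sign}(z'(e_j))\,t_je_j .$$

We decompose

$$\langle G,b_2\rangle=\langle f_1,h\rangle-\frac{c_1}{c_0}\langle f_0,h\rangle+\langle G-\bar G,h\rangle-\langle G,g_2-g_0\rangle .$$

Using (3.2), $\mathbb E\|h\|^2=2N$ and $|I\cap I_0|\le N\bar\eta$, we obtain

$$\begin{aligned}
\mathbb E\langle f_1,h\rangle&\ge\tfrac34tN,\\
\mathbb E|\langle f_0,h\rangle|&\le2t\sqrt{2|I\cap I_0|}\le3tN\sqrt{\bar\eta},\\
\mathbb E|\langle G-\bar G,h\rangle|&\le2r\sqrt{2N}\le\tfrac14tN,\\
\mathbb E|\langle G,g_2-g_0\rangle|&\le4B\sqrt{2N\bar\eta}\le12tN\sqrt{\bar\eta}.
\end{aligned}$$

If $\bar\eta\le1/3600$, it follows that $\mathbb E\langle G,b_2\rangle\ge tN/4$. Take $\beta=256\kappa r/\sqrt N\ge1$ in (3.3). The first term there equals $tN/8$. Hence

$$\bar\eta\ge\frac t{32\kappa3^{\kappa-1}\beta^\kappa}\ge(768\kappa)^{-\kappa-1}\,t\Big(\frac{\sqrt N}r\Big)^\kappa .\qquad\square$$

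**Corollary 3.4.** *Let $e_1,\dots,e_n$ be orthonormal, $t_j\in[t,2t]$, $1\le N\le n$ and $r^2\ge N$. If $\sum_{j\in I}\sigma_jt_je_j$ is $r$-learnable for all $N$-element sets $I$ and all signs, then*

$$r^2\ge C^{-1}\min\Big\{Nt^2,\ n,\ \kappa^{-2}N\Big(\frac{nt^2}N\Big)^{1/(\kappa+1)}\Big\},\tag{3.5}$$

*where $C$ is an absolute constant.*

*Proof.* We may assume $r\le t\sqrt N/12$. Averaging the left side of (3.4) over all $I$ gives $n^{-1}\sum_j\eta_j\le2r/\sqrt n$. Now solve (3.4) for $r$. □

We will also use the standard hypercube bound (see [1]). If the signs $\sigma_j$ are independent and uniform, every estimator $\tilde f$ of $f=\sum_j\sigma_jt_je_j$ satisfies

$$\mathbb E_\sigma\mathbb E\|\tilde f-f\|^2\gtrsim\sum_j\min\{1,t_j^2\}.\tag{3.6}$$

For upper bounds we use kernels of rank one. Let $(e_j)$ be continuous and orthonormal, and let $(c_j)$ be nonnegative and finitely supported. Take

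$$K_j(x,x')=c_j^{2/(\kappa+1)}e_j(x)e_j(x'),\qquad c=1.\tag{3.7}$$

By (2.2), the $j$th coefficient of the output is $\chi_{c_j}(\langle y,e_j\rangle)$, where $\chi_c(x)$ is the solution $g$ of $g=c|x-g|^{\kappa-1}(x-g)$. Define

$$\psi_c(x)=\min\{x^2,(|x|/c)^{2/\kappa}\},\qquad\psi_0(x)=x^2 .$$

**Lemma 3.5.** *For all $c\ge0$ and $x,\zeta\in\mathbb R$,*

$$|\chi_c(x+\zeta)-x|^2\le2(1+|\zeta|)^{2\kappa}\big(\min\{1,c^2\}+\psi_c(x)\big).$$

*Proof.* The function $\chi_c$ is $1$-Lipschitz, and $\chi_c(x)$ lies between $0$ and $x$. Its defining equation then gives $|x-\chi_c(x)|^2\le\psi_c(x)$ and $|\chi_c(x)|\le c|x|^\kappa$.

If $c\ge1$ or $|x|\ge1$, then $\min\{1,c^2\}+\psi_c(x)\ge1$. In this case use $|\chi_c(x+\zeta)-x|\le|\zeta|+\psi_c(x)^{1/2}$. Otherwise $\psi_c(x)=x^2$, and we use $|\chi_c(x+\zeta)-x|\le|x|+c(1+|\zeta|)^\kappa$. □

## 4. Total Learning Rates

We return to the scaling (1.1), with $m\ge2$. The first theorem identifies the largest possible advantage over a fixed kernel in the white noise model.

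**Theorem 4.1.** *(i) Let $F$ be any compact subset of the unit ball of $H$. Suppose $\mathcal R_p(F,m)\le\varepsilon^2$, where $\varepsilon^2\ge(\log m)/m$. Then $F$ lies within distance $O(\varepsilon)$ of a subspace of dimension at most $3m^\kappa$. Consequently, regularized least squares with one fixed kernel has risk $O(\varepsilon^2)$ on $F$ at sample size $m^\kappa/\varepsilon^2$. The constants depend only on $p$.*

*(ii) The exponent $\kappa$ is sharp. Let $F$ consist of $n=\lfloor\varepsilon^{2\kappa+2}m^\kappa\rfloor\ge1$ continuous orthonormal functions. Then $\mathcal R_p(F,m)\lesssim\varepsilon^2$, while every linear estimator has maximal risk at least $1/2$ on $F$ at every sample size $m'\le n$.*

*Proof.* (i) By Proposition 2.4, there is a dictionary for which every element of $\sqrt mF$ is $O(\sqrt m\,\varepsilon)$-learnable. Apply Proposition 3.2, with $B=\sqrt m$, to the rescaling of a finite $\varepsilon$-net in $F$. This gives the subspace $V$.

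After an arbitrarily small perturbation, $V$ consists of continuous functions. Use the kernel of the orthogonal projection onto $V$ with a small regularization parameter. At sample size $m'$ the risk is $O(\varepsilon^2+\dim V/m')$.

(ii) Use (3.7) with $c_j^2=m^{1-\kappa}\varepsilon^{-2\kappa}$ for $j\le n$. Lemma 3.5 gives

$$m\mathcal R_p(F,m)\lesssim nc_1^2+(m/c_1^2)^{1/\kappa}\le2m\varepsilon^2 .$$

A linear estimator with diagonal entries $L_{jj}$ has average risk on $F$ at least

$$\frac1n\sum_{j=1}^n\Big((1-L_{jj})^2+\frac n{m'}L_{jj}^2\Big)\ge\frac n{n+m'} .\qquad\square$$

Now fix a continuous orthonormal system $(e_j)$, and write $f=\sum_jf_je_j$. A class $F$ in its closed span is *solid orthosymmetric* if $f\in F$ and $|f_j'|\le|f_j|$ for all $j$ imply $f'\in F$. Define

$$\Phi_p(F,m)=\frac1m\inf_{(c_j)}\Big\{\sum_j\min\{1,c_j^2\}+\sup_{f\in F}\sum_j\psi_{c_j}(\sqrt m\,f_j)\Big\},\tag{4.1}$$

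where $(c_j)$ is nonnegative and finitely supported. The next theorem shows that, on such classes, no dictionary improves on (3.7) by more than logarithms.

**Theorem 4.2.** *For every compact solid orthosymmetric subset $F$ of the unit ball,*

$$\mathcal R_p(F,m)\lesssim\Phi_p(F,m)\lesssim(\log m)^2\Big(\mathcal R_p(F,m)+\frac{\log m}m\Big).$$

*The constants depend only on $p$. The first inequality holds for every class in the closed span of $(e_j)$.*

*Proof.* The first inequality follows from Lemma 3.5.

For the second, compactness gives $n$ with $m\sum_{j>n}f_j^2\le1$ on $F$. We set $c_j=0$ for $j>n$. Let $\Theta\subset\sqrt mF$ be the projection of $\sqrt mF$ onto the first $n$ coordinates. Take

$$r^2=C\big(m\mathcal R_p(F,m)+\log m\big)$$

with $C$ large. By Proposition 2.4, some dictionary makes all of $\Theta$ $r$-learnable. By (3.6),

$$\sum_j\min\{1,f_j^2\}\le r^2\qquad\text{for all }f\in\Theta.\tag{4.2}$$

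Consider all $t,N\in\{1,2,4,\dots\}$ with $t^2N\le m$ and $\sqrt N\le r\le t\sqrt N/12$. There are $O(\log^2m)$ such pairs. For each pair, apply Proposition 3.3 to the $N$-element sets $I$ with $t\sum_{j\in I}e_j\in\Theta$. Let $\eta_j$ be the largest of the resulting weights at $j$, or $0$ if there are none. Then $\sum_j\eta_j^2\lesssim r^2\log^2m$.

Call $j$ *large* if $\eta_j\ge1/3600$. Put $c_j=\sqrt m$ for large $j$, and $c_j=\eta_j$ otherwise. The first sum in (4.1) is then $O(r^2\log^2m)$.

Fix $f\in\Theta$. Each large index has $\psi_{c_j}(f_j)\le1$, and there are $O(r^2\log^2m)$ of them. By (4.2), the indices with $|f_j|<1$ contribute at most $r^2$.

For each dyadic $t\in[1,\sqrt m]$, list the remaining indices with $t\le|f_j|<2t$ as $j_1,j_2,\dots$, in increasing order of $\eta_j$. The list has at most $\min\{r^2,m\}$ members. Given $i$, let $N$ be the largest power of two not exceeding $i$.

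If $t\sqrt N<12r$, then $f_{j_i}^2\lesssim r^2/i$. Otherwise (3.4) applies to $\{j_1,\dots,j_N\}$. Since $j_i$ is not large, it gives $c_{j_i}\gtrsim t(\sqrt N/r)^\kappa$. In both cases

$$\psi_{c_{j_i}}(f_{j_i})\lesssim r^2/i .$$

Summing over $i$ and $t$ gives $O(r^2\log^2m)$, as required. □

For the classical smoothness classes we can do without these logarithms, except in a borderline case. For $a>0$ and $1\le\tau<2$, let $\mathcal B(a,\tau)$ consist of the functions $f=\sum_{j\ge1}f_je_j$ with

$$\Big(\sum_{n\le j<2n}|f_j|^\tau\Big)^{1/\tau}\le n^{-a/2},\qquad n=1,2,4,\dots .$$

Let $\mathcal B_0(a,\tau)$ be the set of its members that are supported on a single block $n\le j<2n$.

**Theorem 4.3.** *Suppose $C^{-1}\mathcal B_0(a,\tau)\subset F\subset C\mathcal B(a,\tau)$ for a fixed $C$. Put*

$$\gamma=\min\Big\{a+\frac2\tau,\ \ a+\kappa,\ \ 1+a\kappa\Big\}.\tag{4.3}$$

*Then $\mathcal R_p(F,m)\asymp m^{-1+1/\gamma}$ as $m\to\infty$, except that the upper bound has an extra factor $\log m$ when $1+a\kappa=a+\min\{2/\tau,\kappa\}$.*

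*Proof.* Scaling a class by a constant amounts to scaling $m$, so we may ignore $C$. After multiplication by $\sqrt m$, block $n$ is an $l^\tau$ ball of radius $T_n=\sqrt m\,n^{-a/2}$.

*Lower bound.* If $n\le m^{1/(a+2/\tau)}$, block $n$ contains all sign vectors. So (3.6) gives $m\mathcal R_p\gtrsim m^{1/(a+2/\tau)}$.

Next apply Proposition 2.4 and Corollary 3.4 with $N=1$ and $t=T_n$. For every dyadic $n$,

$$m\mathcal R_p+\log m\gtrsim\min\{T_n^2,\ n,\ (nT_n^2)^{1/(\kappa+1)}\}.\tag{4.4}$$

For $n\asymp m^{1/(a+\kappa)}$ we have $T_n^2\asymp n^\kappa$, and the right side is of order $m^{1/(a+\kappa)}$. For $n\asymp m^{\kappa/(1+a\kappa)}$ we have $n\asymp T_n^{2\kappa}$, and it is of order $m^{1/(1+a\kappa)}$. The term $\log m$ is negligible in both cases.

*Upper bound.* We bound the expression in braces in (4.1) block by block. Put

$$b=\max\{\tau,2/\kappa\},\qquad n_1=m^{1/(a+2/b)},\qquad n_2=m^{\kappa/(1+a\kappa)} .$$

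Note that $n_1<n_2$. On blocks $n\le n_1$ take $c_j=\sqrt m$, at total cost $O(n_1)$. On blocks $n>n_2$ take $c_j=0$, at total cost $\sum_{n>n_2}T_n^2\lesssim T_{n_2}^2=m^{1/(1+a\kappa)}$.

On each remaining block take $c_j=\omega^{1-\kappa}$, where $\omega=(n/T_n^b)^{1/(2\kappa-b)}$. Since $2/\kappa\le b\le2$,

$$\psi_{c_j}(x)=\omega^2\min\{|x/\omega|^2,|x/\omega|^{2/\kappa}\}\le\omega^{2-b}|x|^b .$$

Since $b\ge\tau$, the block costs at most

$$n\omega^{2-2\kappa}+\omega^{2-b}T_n^b=2Q(n),\qquad Q(n)=n\,(T_n^b/n)^{(2\kappa-2)/(2\kappa-b)} .$$

For fixed $m$, $Q$ is a multiple of a power of $n$. Its endpoint values are $Q(n_1)=n_1$ and $Q(n_2)=m^{1/(1+a\kappa)}$.

If $a+2/b\ne1+a\kappa$, the power is nonzero. The sum over dyadic $n$ is then geometric, and it is at most a constant times the larger endpoint value. Otherwise the sum has $O(\log m)$ equal terms. As $2/b=\min\{2/\tau,\kappa\}$, the theorem follows. □

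Order a sufficiently regular basis of periodized, compactly supported wavelets on $\mathbb T^d$ by level. The norm of $B^s_{\tau,\upsilon}(\mathbb T^d)$ is equivalent to the $l^\upsilon$ norm over levels $l$ of $2^{l(s+d/2-d/\tau)}$ times the $l^\tau$ norm of the coefficients at level $l$ [13, Section 4.3]. So for every $\upsilon\in[1,\infty]$, its unit ball satisfies the hypothesis of Theorem 4.3 with

$$a=\frac{2s}d+1-\frac2\tau,\tag{4.5}$$

provided $a>0$. The first entry of (4.3) gives the minimax rate $m^{-2s/(2s+d)}$. The other two entries are limits of the algorithm.

*Proof of Theorem 1.2.* We have $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$ [2]. So (i) is the case $a=\tau=1$, where $\gamma=\min\{3,1+\kappa\}$.

For (ii), order the real trigonometric system by $|k|$. The defining norm is equivalent to $\sum_jj^{1/d}|f_j|$, so $\tau=1$ and $a=2/d<1$. Then $\gamma=\min\{2+2/d,\ 1+2\kappa/d\}$. The two entries agree exactly when $p=1+4/d$, and this is the only borderline case. □

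We now turn to random design. Let $x_1,\dots,x_m$ be independent and uniform on $\mathbb T^d$, and let $y_i=f(x_i)+\xi_i$ with independent standard normal errors. Write $\|g\|_{\mathbf x}^2=m^{-1}\sum_ig(x_i)^2$. As in [9], let $\pi$ truncate function values at a uniform bound for the targets.

**Theorem 4.4.** *Let $F$ be the unit ball of $B^s_{\tau,\upsilon}(\mathbb T^d)$, with $1\le\tau<2$ and $s>d/\tau$. Put $\gamma=2s/d+1-(2/\tau-\kappa)_+$. The following hold for large $m$.*

*(i) For every dictionary, even one depending on $x_1,\dots,x_m$, and every data-driven choice of $(\lambda,\mu)$,*

$$\sup_{f\in F}\mathbb E\|\hat f-f\|_{\mathbf x}^2\gtrsim m^{-1+1/\gamma}.$$

*(ii) For a deterministic wavelet dictionary and deterministic $(\lambda,\mu)$,*

$$\sup_{f\in F}\mathbb E\big(\|\hat f-f\|_{\mathbf x}^2+\|\pi(\hat f)-f\|_{L^2}^2\big)\lesssim m^{-1+1/\gamma}.$$

*In particular, the minimax rate in the empirical norm is attainable if and only if $p\le(2+\tau)/(2-\tau)$.*

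*Proof.* Here $a>1$ in (4.5). So $a+\kappa<1+a\kappa$, the value of $\gamma$ agrees with (4.3), and the borderline case does not occur.

(i) Divide the torus into $n\le\sqrt m$ equal cubes. In cube $j$ place a rescaled copy $\varphi_j$ of a fixed smooth bump of height one. The Besov norm of $\varphi_j$ is $O(n^{s/d-1/\tau})$, and that of $\sum_j\pm\varphi_j$ is $O(n^{s/d})$.

By Chernoff's bound, with probability tending to one, all ratios $\|\varphi_j\|_{\mathbf x}^2/\|\varphi_j\|_{L^2}^2$ lie in $[1/2,2]$. Condition on such a design. We are then in model (1.1) with $\nu$ the empirical measure, and the $\varphi_j$ are orthogonal.

First take $n\asymp m^{d/(2s+d)}$, and apply (3.6) to a small multiple of $n^{-s/d}\sum_j\pm\varphi_j$. The average conditional risk over these targets is $\gtrsim n/m$.

Next take $n\asymp m^{1/(a+\kappa)}$, and take a small multiple of the $2n$ targets $\pm n^{1/\tau-s/d}\varphi_j$. Their empirical norms, multiplied by $\sqrt m$, lie in an interval $[t,2t]$ with $t^2\asymp mn^{-a}\asymp n^\kappa$. Let $R(\mathbf x)$ be their average conditional risk. For at least half of the indices $j$, both signs have conditional risk at most $4R(\mathbf x)$. Proposition 2.4 and Corollary 3.4, applied to these indices, give $mR(\mathbf x)+\log m\gtrsim n$.

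Neither family of targets depends on the design. Averaging over the design proves (i).

(ii) Use (3.7) with the wavelets and the weights from the proof of Theorem 4.3. The wavelets with $c_j>0$ span a space $V$ of dimension $D\le2n_2\le2m^{\kappa/(1+\kappa)}$, and $\sum_{j\le D}e_j(x)^2\le L$ with $L\lesssim D$. By the matrix Chernoff bound [14], their empirical Gram matrix $\Gamma$ satisfies

$$\mathbb P\{\|\Gamma-\mathrm{Id}\|>1/2\}\le2D\exp(-m/(10L)).\tag{4.6}$$

Let $f_\perp$ be the component of $f$ orthogonal to $V$. Then $m\|f_\perp\|_{L^2}^2\lesssim m^{1/\gamma}$. Summing over dyadic blocks gives $\|f_\perp\|_\infty\lesssim\sum_nn^{(1-a)/2}\lesssim1$. For $j\le D$, put

$$\alpha_j^*=\sqrt m\,f_j,\qquad\zeta_j=m^{-1/2}\sum_{i=1}^me_j(x_i)\big(\xi_i+f_\perp(x_i)\big).$$

For independent centered copies $U_i$ of $U$, Rosenthal's inequality [15] states that $\mathbb E|m^{-1/2}\sum_iU_i|^{2\kappa}\lesssim(\mathbb EU^2)^\kappa+m^{1-\kappa}\mathbb E|U|^{2\kappa}$. Hence $\mathbb E|\zeta_j|^{2\kappa}\lesssim1+(D/m)^{\kappa-1}\lesssim1$.

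Let $\hat\alpha$ be the coefficient vector of $\sqrt m\hat f$. It minimizes

$$\tfrac12(\alpha-\alpha^*)^\top\Gamma(\alpha-\alpha^*)-\zeta^\top(\alpha-\alpha^*)+q^{-1}\sum_{j\le D}c_j^{-1/\kappa}|\alpha_j|^q .$$

With $\Gamma$ replaced by the identity, the minimizer is $\alpha_j^\circ=\chi_{c_j}(\alpha_j^*+\zeta_j)$. So the gradient of the actual objective at $\alpha^\circ$ is $(\Gamma-\mathrm{Id})(\alpha^\circ-\alpha^*)$.

When $\|\Gamma-\mathrm{Id}\|\le1/2$, the objective is $\frac12$-strongly convex. Hence $\|\hat\alpha-\alpha^\circ\|\le\|\alpha^\circ-\alpha^*\|$. Lemma 3.5 and the proof of Theorem 4.3 give $\mathbb E\|\alpha^\circ-\alpha^*\|^2\lesssim m^{1/\gamma}$. Together with the bound on $f_\perp$, this controls both errors on that event.

On the complementary event, $\pi(\hat f)$ is bounded and $\|\hat f\|_{\mathbf x}^2\le4m^{-1}\sum_iy_i^2$. Its contribution is negligible by (4.6) and the Cauchy–Schwarz inequality. □

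*Remark 4.5.* Suppose a deterministic dictionary spans a space $V$ whose orthonormal basis $(v_j)$ satisfies $\sum_jv_j(x)^2\le m/\log^2m$, as the one in (ii) does. Then (i) also holds for $\mathbb E\|\hat f-f\|_{L^2}^2$. Indeed, by (4.6), with probability tending to one over the design,

$$\|\hat f-f\|_{\mathbf x}^2\le3\|\hat f-P_Vf\|_{L^2}^2+2\|f-P_Vf\|_{\mathbf x}^2 .$$

The right side has expectation at most $3\,\mathbb E\|\hat f-f\|_{L^2}^2$, and the proof of (i) was conditional on the design.

We close this section with a comparison to earlier work.

The bounds in [6–9] concern a prescribed dictionary and measure the target through that dictionary. Suzuki [8] also proves minimax optimality on mixed-norm balls of the dictionary. These results do not limit what another dictionary can do on the same class.

At the formal endpoint $p=\infty$, that is $\kappa=1$, formula (4.3) gives the linear minimax rate of Donoho and Johnstone [2]. Theorem 4.2 is a nonlinear counterpart of the reduction to diagonal linear estimators in [1].

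The results closest to Theorem 4.1 concern $L^q$-regularized random feature models. Celentano, Misiakiewicz and Montanari [16] show that polynomially many features approximate the minimum norm interpolant, under sub-Gaussian, Lipschitz and small ball conditions on the features. Chen, Long and Wu [17] give sharp random feature bounds for targets in the associated norm balls. The qualitative idea that $q>1$ stays polynomially close to the kernel regime is present in these papers. Theorem 4.1 assumes only that the risk is small, and it identifies the exponent.

Aolaritei, Jordan, Pathak and Ulichney [18] prove that projection onto an $l^q$ ball can be suboptimal over that ball. Their argument rests on a conflict between noise coordinates and signal coordinates in the coordinate dictionary. Proposition 2.2 shows that no dictionary avoids a conflict of this kind.

Wavelet penalties of the type (3.7) are standard; see [19] for their convergence theory. For the related $q$-exponential priors, minimax or nearly minimax rates over Besov classes are obtained in [20] when $q\le\tau$, while Gaussian priors are limited to the linear rate [21].

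## 5. Discussion on the Choice of $p$

In terms of the block norm exponent, the condition in Theorem 4.4 is $q\le1+\tau/2$. This is strictly weaker than $q\le\tau$. In particular, $l^2$-norm MKL attains the minimax rate on every class in that theorem, although it almost surely gives every kernel of the dictionary a positive weight.

The situation is different when there are many irrelevant features. Motivated by Koltchinskii [22], Lv and Zhu [9, Section 6] propose studying approximate sparsity for $p$ close to $1$. Our lower bound shows how close $p$ must be if the error is to resemble that of a sparse method.

**Corollary 5.1.** *Let $e_1,\dots,e_n$ be orthonormal, with $n\ge2$, and let $F=\{\pm n^{1/(2\kappa)}m^{-1/2}e_j:j\le n\}$. For every $1<p<\infty$,*

$$m\,\mathcal R_p(F,m)+\log n\ge C^{-1}\kappa^{-2}n^{1/\kappa},$$

*where $C$ is an absolute constant.*

*Proof.* Apply Proposition 2.4 and Corollary 3.4 with $N=1$ and $t^2=n^{1/\kappa}$. □

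Soft thresholding, which corresponds to $p=1$, has risk $O((\log n)/m)$ on all targets with one nonzero coordinate. Matching this up to a power of $\log n$ requires

$$p-1=O\Big(\frac{\log\log n}{\log n}\Big),$$

however the kernels are weighted, grouped or supplemented. Up to the factor $\log\log n$, this is the scale $1/\log n$ used in [22].

## 6. Further Study

Our lower bounds assume Gaussian noise and concern the output of (1.2) before truncation. For unrestricted dictionaries under random design, they are proved in the empirical norm. We do not know whether the condition in Remark 4.5 can be removed. The difficulty is that very localized kernels can change the fitted values at the sample points while barely changing the $L^2$ error.

The exact logarithmic factor in the borderline case of Theorem 4.3 also remains open. This case includes bounded variation at $p=3$.
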